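# Over-Ordering in the Censored Newsvendor Problem: A Proof by Discarding Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jain, Rudi, and Wang (2015) compare three ways in which a finite-horizon newsvendor selling a perishable product can learn about demand: from sales totals, from the timing of sales, and from uncensored demand. Their main result says that optimal expected profit weakly increases along this list, that optimal orders under censoring are at least the myopic order, and that these orders are bounded. We give a short, elementary proof. A newsvendor who stocks more today can discard the extra data and place exactly the later orders that she would have placed anyway. All three claims follow from this inclusion between sets of feasible plans. The argument uses no likelihoods, convexity, or comparison of experiments, and it allows arbitrary dependence among demands. As in the original, the unit cost is positive, and the claims about orders presuppose that optimal expected profit under full observation is finite.

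*Subject classifications:* Bayesian inventory; censored demand; value of information.

## 1. Introduction and Literature Review

A stock-out costs a retailer both sales and information. It is natural to expect that a retailer who is still learning about demand should stock at least as much as today's profit alone would justify. The following hypothetical example shows why.

A grocer has worked out an ordering plan for the season, and it begins with eight boxes of berries on Monday. Suppose that she stocks ten instead. That evening she takes the register tape and crosses out the ninth and tenth sales, if there were any. What remains is the tape that eight boxes would have produced. Unsold berries are thrown away, so from Tuesday on she can follow her original plan and earn exactly the same profits. Thus, if ten boxes are better than eight for Monday alone, no plan that starts with eight is optimal.

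We turn this example into a proof of Proposition 1 of Jain, Rudi, and Wang (2015), hereafter JRW.

### 1.1. Relevant Literature

Over-ordering under censoring goes back to Harpaz et al. (1982). Ding et al. (2002) stated the result for the multiperiod Bayesian newsvendor who observes sales totals. Lu et al. (2008) supplied a complete proof through the first-order condition of the dynamic program, and Bensoussan et al. (2009) simplified the analysis by using unnormalized probabilities. Chen and Plambeck (2008) and Chen (2010) study nonperishable inventory; the latter derives upper bounds on optimal inventory levels.

JRW introduced timing observations and gave a shorter proof based on comparison of experiments. They rank the observations by statistical sufficiency in three lemmas, one of them taken from Goel (1988). They then convert these rankings into comparisons of Bayes risks by Blackwell's theorem (see Ginebra 2007), and they bound the orders by a separate marginal analysis. A parallel approach for partially observed Markov decision processes combines Blackwell dominance, convexity of the value function, and Jensen's inequality (Rieder 1991; Krishnamurthy 2015, §8.6.1).

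The ideas used here are classical. That a better-informed decision maker can imitate a less-informed one is the elementary half of Blackwell (1953), and de Oliveira (2018) presents it as an inclusion between feasible sets. That a larger stock reveals the sales of a smaller one is the transformation in JRW's Lemma 2. It is also used in online learning, for example by Lugosi et al. (2017).

### 1.2. Contribution and Outline

Our contribution is to apply imitation directly to the whole sequence of future orders, on each demand path. Earlier proofs compare future values as functions of the posterior belief. We compare two suprema of the same objective over nested sets, so the posterior never enters and no outside theorem is needed. The argument also treats adaptive orders directly, whereas JRW phrase their profit comparison for fixed sequences of inventory levels.

In §2 we give the model and the result. In §3 we apply the argument to JRW's other observation types, and §4 concludes. Proofs are in the appendix.

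## 2. Main Model and Result

Fix a current period $n\le N$. For $k=n,\dots,N$, let $D_k(t)$, $0\le t\le 1$, be cumulative demand within period $k$, and write $D_k=D_k(1)$. The paths are finite, nonnegative, nondecreasing, and right-continuous. They are defined on one probability space and are unaffected by the orders. Orders range over either the nonnegative integers or the nonnegative reals.

JRW's model is the following special case. Orders are integers, a parameter $\theta$ is drawn from the current belief $\pi_n$, and given $\theta$ the paths are independent and identically distributed counting processes. Since $\pi_n$ is arbitrary but fixed, we omit it from the notation.

Unmet demand is lost and leftover stock is worthless. With price $r>0$, unit cost $c>0$, and $a\wedge b=\min\{a,b\}$, the realized and expected single-period profits are

$$
w(y,d)=r(d\wedge y)-cy,\qquad W(y)=\mathbb E\,w(y,D_n).
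$$

The function $W$ is continuous and $W(0)=0$. By bounded convergence, $W(y)/y\to-c$, so $W(y)\to-\infty$ as $y\to\infty$. Hence $W$ has a smallest maximizer $y^M$, the *myopic order*.

After ordering $y$ in period $k$, the newsvendor makes one of three observations.

(i) *Event:* $O_k^E(y)=D_k\wedge y$. This is total sales. It also reveals the stock-out indicator, because $D_k\ge y$ exactly when sales equal $y$.

(ii) *Timing:* $O_k^T(y)=(D_k(t)\wedge y)_{0\le t\le1}$. This is the sales path. For a counting process, it is equivalent to total sales together with the times of all sales.

(iii) *Full:* $O_k^F(y)=(D_k(t))_{0\le t\le1}$, whatever the order.

A *policy* for model $X\in\{E,T,F\}$ is a sequence $(Y_n,\dots,Y_N)$ of random orders with finite means, in which $Y_n$ is a constant and each later $Y_k$ is a measurable function of the history

$$
H_k^X=\big(Y_j,\,O_j^X(Y_j)\big)_{n\le j<k}.
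$$

Profits are integrable because $|w(y,d)|\le(r+c)y$. Let $\mathcal C^X(y)$ be the set of *continuations* $(Y_{n+1},\dots,Y_N)$ for which $(y,Y_{n+1},\dots,Y_N)$ is a policy for $X$. The best expected future profit after ordering $y$ is

$$
U^X(y)=\sup_{(Y_{n+1},\dots,Y_N)\in\mathcal C^X(y)}\ \mathbb E\sum_{k=n+1}^N w(Y_k,D_k). \tag{1}
$$

Ordering nothing is always feasible, so $U^X(y)\in[0,\infty]$. The optimal expected profit over all policies is

$$
V_n^X=\sup_y G^X(y),\qquad G^X(y)=W(y)+U^X(y), \tag{2}
$$

and an *optimal order* is a maximizer of $G^X$.

JRW likewise define $V_n^X$ as the optimal expected profit, and then formulate the problem as a dynamic program. Our proof needs only the definition. For completeness, Lemma 2 in the appendix verifies that their dynamic program has the same values and optimal orders.

**Proposition 1 (JRW).**

(a) $V_n^E\le V_n^T\le V_n^F$.

*If $V_n^F<\infty$, then the following also hold.*

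(b) *Every optimal order under $E$ or $T$ is at least $y^M$. The optimal orders under $F$ are exactly the maximizers of $W$.*

(c) *The optimal orders under $E$ and $T$ have a common finite upper bound. With integer orders, optimal orders exist.*

Taking the smallest optimal order in each model gives JRW's form of part (b): $y_n^E\ge y^M$, $y_n^T\ge y^M$, and $y_n^F=y^M$.

The condition $V_n^F<\infty$ says only that the three values in (a) are real numbers, which JRW assume implicitly. Without it, every order would be optimal under $F$. It holds whenever mean demands are finite, but we do not require finite means.

The proof rests on one feature of (1): the quantity being maximized involves neither $y$ nor $X$. They affect only the feasible set, which grows when the observation is richer or the first order is larger. Richer observations therefore raise the value, which is (a). An order below $y^M$ earns less now and enables nothing extra later, which is (b). A very large order loses more now than even full observation could earn later, which is (c).

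## 3. Observations of Stock-Out Timing and at Checkpoints

JRW also study three intermediate observations. Let $\mathbf M\subset(0,1]$ be a finite set of checkpoints containing $1$.

- Under $ST$, the newsvendor sees total sales and the time of the stock-out, if any.
- Under $IC[\mathbf M]$, she sees the inventory at each checkpoint, or equivalently $(D_k(p)\wedge y)_{p\in\mathbf M}$.
- Under $SC[\mathbf M]$, she sees total sales and whether stock has run out by each checkpoint.

The same argument gives their Corollary 1 and Proposition 3.

**Corollary 1.** *In the model of §2,*

$$
V_n^E\le V_n^{ST}\le V_n^T,\qquad V_n^E\le V_n^{SC[\mathbf M]}\le V_n^{IC[\mathbf M]}\le V_n^T .
$$

*Both checkpoint values equal $V_n^E$ when $\mathbf M=\{1\}$, and neither decreases when checkpoints are added. If $V_n^F<\infty$, the conclusions of Proposition 1(b) and (c) for $T$ also hold for $IC[\mathbf M]$.*

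## 4. Concluding Remarks and Extensions

The proof uses neither independence nor stationarity of demand. It does use perishability: with carry-over, a larger first order changes later stock, so the imitation fails. Chen and Plambeck (2008) show that over-ordering can then be reversed.

Monotone and nonnegative paths are not essential. For real-valued paths with $\mathbb E D_k^-<\infty$, we have $w(y,D_k)=w(y,D_k^+)-rD_k^-$. The last term shifts every policy's expected profit by the same constant. Proposition 1 therefore extends to such paths, including Brownian demand, with the observations defined as in (i)–(iii).

For Brownian demand, JRW separately introduce a different timing observation: the path stopped on first reaching $y$. A path stopped at a higher level determines the path stopped at a lower one, so our argument again gives $V_n^T\le V_n^F$ and the claims about orders under $T$. We do not claim $V_n^E\le V_n^T$ for that variant, because a stopped Brownian path need not determine $D_k\wedge y$.

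## Appendix

### Proof of Proposition 1

**Lemma 1.** *For all orders $y\le z$ and each $X\in\{E,T\}$,*

$$
\mathcal C^E(y)\subseteq\mathcal C^T(y)\subseteq\mathcal C^F(y),\qquad
\mathcal C^X(y)\subseteq\mathcal C^X(z),\qquad
\mathcal C^F(y)=\mathcal C^F(z).
$$

*Proof.* Fix a sequence of random orders. Truncating each path in $H_k^F$ at the recorded order gives $H_k^T$, and evaluating the paths in $H_k^T$ at $t=1$ gives $H_k^E$. A function of the poorer history is thus a function of the richer one, which proves the first chain.

Next, replace the first order $y$ by $z$, and keep $Y_{n+1},\dots,Y_N$ as the same random variables. Only the first entry of each history changes. For $X\in\{E,T\}$, the old entry can be recovered from the new one, because $y$ is a constant and

$$
O_n^X(y)=O_n^X(z)\wedge y .
$$

Each $Y_k$, being a function of the old history, is therefore a function of the new one. Under $F$ the observation does not change at all, so the replacement works in both directions. $\square$

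By (1) and Lemma 1, $U^F$ is a constant and

$$
0\le U^E(y)\le U^T(y)\le U^F,\qquad U^E\text{ and }U^T\text{ are nondecreasing}. \tag{3}
$$

*Proof of Proposition 1(a).* Add $W(y)$ to the inequalities in (3) and take the supremum over $y$. $\square$

*Proof of Proposition 1(b).* Since $V_n^F=W(y^M)+U^F$ is finite, all terms in (3) are finite. Thus $G^F=W+U^F$ has the same maximizers as $W$. If $X\in\{E,T\}$ and $y<y^M$, then $W(y)<W(y^M)$ and $U^X(y)\le U^X(y^M)$. Hence $G^X(y)<G^X(y^M)$, and $y$ is not optimal. $\square$

*Proof of Proposition 1(c).* Since $W(y)\to-\infty$, there is a finite $\bar y\ge0$ such that $W(y)+U^F<0$ for all $y>\bar y$. For such $y$ and $X\in\{E,T\}$, (3) gives

$$
G^X(y)\le W(y)+U^F<0\le G^X(0).
$$

So no order above $\bar y$ is optimal. With integer orders only finitely many candidates remain, and one of them attains the supremum. $\square$

This completes the proof of Proposition 1. Nothing below is used in it.

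### Proof of Corollary 1

Given the order, the observation on the left of each claimed inequality is a function of the one on the right. Likewise, the observation for a set of checkpoints is a function of the observation for any larger set. For $\mathbf M=\{1\}$, both checkpoint observations are equivalent to $O^E$. The first paragraph of the proof of Lemma 1 then gives all the value comparisons, as well as $U^{IC[\mathbf M]}\le U^F$.

Under $IC[\mathbf M]$ we also have $O_n(y)=O_n(z)\wedge y$ for $y\le z$. Hence $U^{IC[\mathbf M]}$ is nondecreasing, and the proofs of (b) and (c) apply unchanged. $\square$

### Agreement with the Dynamic Program

Consider JRW's Bayesian model with integer orders, and fix $X$. Write $\pi\oplus O$ for the Bayesian update of belief $\pi$, and $W(y\mid\pi)$ for single-period expected profit under $\pi$. Their recursion, with values in $[0,\infty]$, is

$$
v_{N+1}=0,\qquad
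v_k(\pi)=\sup_y\Big\{W(y\mid\pi)+\mathbb E_\pi\, v_{k+1}\big(\pi\oplus O^X_k(y)\big)\Big\}. \tag{4}
$$

These functions are measurable because Bayes' formula is measurable and the set of orders is countable. The following is the standard verification argument.

**Lemma 2.** *$U^X(y)=\mathbb E\,v_{n+1}(\pi_n\oplus O_n^X(y))$. Thus $G^X$ is the maximand of (4) at $(n,\pi_n)$, and $V_n^X=v_n(\pi_n)$.*

*Proof.* Take a policy with first order $y$, and let $\pi_k$ be the posterior of $\theta$ given $H_k^X$. Periods are independent given $\theta$. So, given $H_k^X$, the period-$k$ path has the predictive law under $\pi_k$, and $\pi_{k+1}=\pi_k\oplus O_k^X(Y_k)$. Conditioning on $H_k^X$ and using (4) gives

$$
\mathbb E\,w(Y_k,D_k)+\mathbb E\,v_{k+1}(\pi_{k+1})\le\mathbb E\,v_k(\pi_k). \tag{5}
$$

Chaining (5) over $k=n+1,\dots,N$ proves "$\le$".

For the converse, let $v_k^m$ solve (4) with orders restricted to $\{0,\dots,m\}$. Choosing the smallest maximizer in each period $k>n$ defines a policy for which (5), with $v^m$ in place of $v$, is an equality. Hence $U^X(y)\ge\mathbb E\,v_{n+1}^m(\pi_n\oplus O_n^X(y))$. By backward induction and monotone convergence, $0\le v_k^m\uparrow v_k$ as $m\to\infty$, which proves "$\ge$". $\square$

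### Explicit Upper Bounds

If mean demands are finite, then $G^X(y)\le r\sum_{k=n}^N\mathbb E D_k-cy$. Every optimal order is therefore at most $(r/c)\sum_{k=n}^N\mathbb E D_k$.

The search bound that JRW construct in their proof also follows. Assume integer orders and $V_n^F<\infty$, and let $X\in\{E,T\}$. Define $\bar U^X$ as in (1), but with the period-$n$ observation left untruncated. The proof of Lemma 1 gives $U^X(y)\le\bar U^X\le U^F$.

Take any continuation feasible for $\bar U^X$, and replace its orders by zero on the event $\{D_n\ge y\}$. The result lies in $\mathcal C^X(y)$, because that event is observed and no truncation occurs outside it. Dominated convergence then shows that $U^X(y)\to\bar U^X$.

Since $W(y)-W(y+1)\to c>0$, there is a smallest $y\ge y^M$ with $G^X(y)>W(y+1)+\bar U^X$. The concave function $W$ is nonincreasing beyond $y^M$. So every $z>y$ satisfies $G^X(z)\le W(y+1)+\bar U^X<G^X(y)$ and is not optimal.
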